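# Recursive feasibility of forecast-based predictive control for meshed electric networks: counterexamples and a short proof of a corrected invariance theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive controller in a power network must remain feasible while its forecasts are revised. Baldivieso Monasterios *et al.* deduce this property from a theorem asserting that sublevel sets of the optimal cost are invariant under small revisions. We show that the theorem is false under its printed hypotheses, so it cannot be proved at that strength. We prove its conclusion under one-step regularity of the constraints, cost controllability, and an explicit inequality relating the horizon, the revision size and the level. The proof builds one candidate trajectory and uses neither continuity of the value function nor an assumed Lyapunov decrease. For nodes that are controllable in one step, we also determine when the printed constants are valid if those two properties are granted.

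## I. Introduction

A prosumer in an electric network plans its operation from forecasts of generation, demand and neighbouring voltages. These forecasts change at every sampling instant, and a plan that was admissible a moment ago may cease to be so. A receding horizon controller therefore needs a guarantee that its Optimal Control Problem (OCP) will still have a solution.

In [1], the authors address this question for a controller without terminal cost or terminal constraint. Their main result on the control layer, [1, Theorem 5], asserts that sublevel sets of the value function are positively invariant. The argument has four stages:

1. feasibility for a shifted forecast, through local controllability and the implicit function theorem;
2. upper semicontinuity of the feasible set;
3. continuity of the value function;
4. a Lyapunov estimate with comparison functions.

It extends [2], where the system is linear and terminal conditions supply the Lyapunov decrease. In [1] this decrease is asserted without terminal conditions. Moreover, continuity is applied at the successor point before that point is known to be feasible. We show that both steps can fail.

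Our proof combines ideas that are known in other settings. Cutting an optimal plan at a cheap stage and continuing by a controllability bound goes back at least to Grimm *et al.* [3]. Boccia, Grüne and Worthmann [4] use such bounds to obtain nominal recursive feasibility on sublevel sets; see [5] for a recent variant with a weighted tail. Estimating the cost of a perturbed candidate, so that the value function need not be continuous, is the method of [6], [7] for controllers with terminal conditions. The recent work [8] truncates plans to limit the effect of model errors, but proceeds through continuity of the value function and has no state constraints. That state constraints can destroy robustness was shown in [9].

This paper makes the following contributions.

- Theorem 1 proves the invariance claimed in [1] under two additional assumptions, with the explicit condition (4) in place of the printed bound on revisions. One candidate plan replaces the four stages above.
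- Proposition 1 treats the printed bound. Given one-step controllability, and the decrease and continuity estimates used in [1], the successor stays in the sublevel set exactly when it satisfies the revised voltage constraint.
- Section IV gives three counterexamples to the printed theorem. The first applies to every node that has a zero-cost idle point and may be asked to serve a nonzero load.

Statement numbers refer to the arXiv version of [1], which is the version examined here. Its market layer is not considered.

***Notation*:** $|\cdot|$ is the Euclidean norm and $\mathbb N_{a:b}=\{a,\dots,b\}$. Bold letters denote sequences. A $\mathcal K$-function is continuous, strictly increasing and zero at zero.

## II. Physical layer

In this section, we recall the model in the difference-algebraic form used in [1, Section IV-B]. The analysis concerns one node at a time, so we drop the node index.

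*1) System model:* The state $z=(x,v)$ consists of the device states and the node voltage, and lies in a compact set $\mathbb Z$. The input $u$ and the exogenous input $d$ lie in compact convex sets $\mathbb U$ and $\mathbb D$. The vector $d$ collects renewable injections, the load and the neighbouring voltages. Line current limits confine the state to a set $\mathbb Z(d)\subseteq\mathbb Z$; without them, $\mathbb Z(d)=\mathbb Z$.

A transition $(z,u,d,z')\in\mathbb Z\times\mathbb U\times\mathbb D\times\mathbb Z$ is *admissible* if

$$z\in\mathbb Z(d),\qquad F(z,u,d,z')=0,$$

where $F$ collects the device dynamics and the power flow equation. As in [1], the model is continuous and the constraints are closed, so the admissible transitions form a compact set.

*2) OCP:* Fix $N\ge2$. A *plan* from $z$ for a forecast $\mathbf d=(d(0),\dots,d(N-1))\in\mathbb D^N$ is a sequence of admissible transitions $(z_k,u_k,d(k),z_{k+1})$, $k\in\mathbb N_{0:N-1}$, with $z_0=z$. The value function is

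$$\nu(z,\mathbf d)=\min_{\text{plans}}\ \sum_{k=0}^{N-1}\ell(z_k,u_k,d(k)),$$

with $\nu=\infty$ if there is no plan. The stage cost $\ell$ is continuous and nonnegative, so the minimum is attained whenever a plan exists. A varying price parameter can be included in $d$. We write

$$\Gamma=\{\nu<\infty\},\qquad \Omega_\beta=\{\nu\le\beta\}.$$

By compactness, $\nu$ is bounded on $\Gamma$.

*3) Control objective:* In closed loop, $z^+$ is the state $z_1$ of an optimal plan. For $m\in\mathbb N_{1:N-1}$, which is $\tilde k-1$ in [1], the *tail* of a forecast is

$$T\mathbf d=(d(1),\dots,d(m),d(m),d(m+1),\dots,d(N-1)).$$

The next forecast is any $\mathbf d^+\in\mathbb D^N$ with

$$|\mathbf d^+-T\mathbf d|\le\lambda. \tag{1}$$

Besides compact convex constraints and a positive definite cost, [1, Theorem 5] assumes only that

$$\sigma_\nu(\lambda)\le\alpha-\gamma(\alpha) \tag{2}$$

for some $\alpha>0$ and $\mathcal K$-functions $\gamma$ and $\sigma_\nu$. It concludes that $\Omega_\beta$ is positively invariant for $\beta\ge\alpha$. The two functions are specified only inside its proof, where they are taken to satisfy

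$$\begin{aligned}
\nu(z^+,T\mathbf d)&\le\gamma(\nu(z,\mathbf d)) &&\text{for }(z,\mathbf d)\in\Gamma,\\
|\nu(p)-\nu(q)|&\le\sigma_\nu(|p-q|) &&\text{for }p,q\in\Gamma,
\end{aligned} \tag{3}$$

with $\mathrm{id}-\gamma$ a $\mathcal K$-function.

## III. Convergence analysis

In this section, we first prove invariance without using (3). We then return to the printed constants.

### A. Recursive feasibility

Fix a level $M>0$. The first assumption concerns a single time step.

**Assumption 1 (One-step regularity).** There are nondecreasing functions $\omega\colon[0,\infty)\to[0,\infty)$ and $\sigma\colon[0,\infty)\to[0,\infty]$ with the following property. Let $(z,u,d,z')$ be admissible with cost at most $M$. Let $(\hat z,\hat d)\in\mathbb Z\times\mathbb D$ satisfy $|\hat z-z|+|\hat d-d|\le r$, where $\sigma(r)<\infty$. Then there is an admissible $(\hat z,\hat u,\hat d,\hat z')$ with

$$|\hat z'-z'|\le\omega(r),\qquad \ell(\hat z,\hat u,\hat d)\le\ell(z,u,d)+\sigma(r).$$

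The second assumption is of the type used in [3], [4]. It takes the place of the upper bound on $\nu$ asserted in the proof in [1].

**Assumption 2 (Cost controllability).** There is a nondecreasing $\theta\colon[0,\infty]\to[0,\infty]$ such that

$$\nu(z,\mathbf d)\le\theta\bigl(\ell(z,u,d(0))\bigr)$$

for every $\mathbf d\in\mathbb D^N$ and every admissible $(z,u,d(0),z')$.

We allow $\theta(0)>0$, which accommodates persistent loads. We also allow $\theta$ to be infinite for large arguments, so that plans are assumed to exist only from states with a cheap transition.

Define $r_1=\lambda$ and $r_{k+1}=\lambda+\omega(r_k)$. This sequence is nondecreasing, by induction. Put

$$\delta=\sigma(r_m),\qquad \eta=m\delta+\theta(M/m+\delta).$$

**Theorem 1 (Positive invariance).** *Suppose Assumptions 1 and 2 hold and*

$$\eta+\theta(\eta)\le\alpha<\infty. \tag{4}$$

*If $\nu(z,\mathbf d)\le M$, then for every optimal plan and every revision (1),*

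$$\nu(z^+,\mathbf d^+)\le\max\{\nu(z,\mathbf d),\alpha\}.$$

*Hence $\Omega_\beta$ is positively invariant for $\alpha\le\beta\le M$. If $M\ge\sup_\Gamma\nu$, it is positively invariant for every $\beta\ge\alpha$.*

*Proof.* Take an optimal plan with states $z_k$ and stage costs $\ell_k$. Since $\ell_1+\dots+\ell_m\le M$, some $j\in\mathbb N_{1:m}$ has $\ell_j\le M/m$. We follow this plan up to stage $j$ and replan there.

By (1), $|d^+(k-1)-d(k)|\le\lambda$ for $k\in\mathbb N_{1:m}$, and by (4), $\delta<\infty$. Start from $\hat z_1=z_1=z^+$ and apply Assumption 1 successively with $r=r_1,\dots,r_j$. This gives admissible transitions $(\hat z_k,\hat u_k,d^+(k-1),\hat z_{k+1})$, $k\in\mathbb N_{1:j}$, of cost at most $\ell_k+\delta$, with

$$|\hat z_{k+1}-z_{k+1}|\le\omega(r_k)=r_{k+1}-\lambda.$$

This bound is what permits the next application.

The $j$th transition costs at most $M/m+\delta$. Extend $(d^+(j-1),\dots,d^+(N-1))$ arbitrarily to an element of $\mathbb D^N$. For this forecast, Assumption 2 gives a plan from $\hat z_j$ of cost at most $\theta(M/m+\delta)$. Append its first $N-j+1$ transitions to the first $j-1$ transitions constructed above. The result is a plan from $z^+$ for $\mathbf d^+$. Since $\ell\ge0$,

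$$\nu(z^+,\mathbf d^+)\le\sum_{k=1}^{j-1}(\ell_k+\delta)+\theta(M/m+\delta)\le\nu(z,\mathbf d)-\ell_0+\eta .$$

If $\ell_0\ge\eta$, the right-hand side is at most $\nu(z,\mathbf d)$. Otherwise Assumption 2 gives $\nu(z,\mathbf d)\le\theta(\eta)$, and the right-hand side is at most $\alpha$ by (4). ∎

**Corollary 1 (Recursive feasibility).** *Under Assumptions 1 and 2 and condition (4), a closed loop that starts in one of the invariant sets of Theorem 1 has a feasible OCP at every time.*

*Proof.* The trajectory remains in $\Omega_\beta\subseteq\Gamma$. ∎

The proof of Theorem 1 uses (1) only for the first $m$ entries of $\mathbf d^+$. The remaining entries, including the newly revealed last one, may be arbitrary elements of $\mathbb D$.

*Remark 1 (Checking Assumption 1).* Let $S(z,d)$ be the set of pairs $(u,z')$ that complete an admissible transition. Suppose that, at every admissible transition of cost at most $M$,

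$$\operatorname{dist}\bigl((u,z'),S(\hat z,\hat d)\bigr)\to0\quad\text{as }(\hat z,\hat d)\to(z,d)\text{ in }\mathbb Z\times\mathbb D.$$

This is lower semicontinuity of the one-step constraints. It implies Assumption 1 with $\omega(r),\sigma(r)\to0$ as $r\to0$.

Indeed, let $e(r)$ be the supremum of this distance over all such transitions and all perturbations of size at most $r$. If $e(r)$ did not tend to zero, a convergent subsequence of offending transitions would contradict the hypothesis at its limit. Take $\omega=\min\{e,\operatorname{diam}\mathbb Z\}$. Let $\sigma(r)$ be the modulus of continuity of $\ell$ evaluated at $r+e(r)$, or $\infty$ if $e(r)=\infty$.

*Remark 2 (Checking (4)).* If $\theta(s)=a+Bs$, condition (4) reads

$$(2+B)a+\frac{B(1+B)M}{m}+(1+B)(m+B)\delta\le\alpha. \tag{5}$$

The three terms account for the load, the finite horizon and the revisions. In the situation of Remark 1, $\delta\to0$ as $\lambda\to0$. Every $\alpha$ exceeding the sum of the first two terms therefore tolerates revisions of some positive size.

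### B. The printed constants

The local controllability invoked in [1, Theorem 4] is required there for every radius and every number of steps. Taken with one step and admissible inputs, it gives the following strong property.

**Definition 1 (One-step controllability).** A node is *controllable in one step* if, for every $d\in\mathbb D$, the set $\mathbb Z(d)$ is nonempty and each $z\in\mathbb Z(d)$ has an admissible transition $(z,u,d,z')$ to each $z'\in\mathbb Z$.

**Proposition 1.** *Suppose the node is controllable in one step, and (2) and (3) hold with $\gamma$, $\mathrm{id}-\gamma$ and $\sigma_\nu$ nondecreasing. Let $\beta\ge\alpha$ and $(z,\mathbf d)\in\Omega_\beta$. Then, under (1),*

$$(z^+,\mathbf d^+)\in\Omega_\beta\iff z^+\in\mathbb Z(d^+(0)).$$

*In particular, $\Omega_\beta$ is positively invariant when there are no line current limits.*

*Proof.* The condition is necessary for a plan to exist. If it holds, choose any $z_k\in\mathbb Z(d^+(k))$ for $k\in\mathbb N_{1:N-1}$ and any $z_N\in\mathbb Z$. Definition 1 joins $z^+,z_1,\dots,z_N$ into a plan, so $(z^+,\mathbf d^+)\in\Gamma$. Both inequalities in (3) now apply and give

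$$\nu(z^+,\mathbf d^+)\le\gamma(\beta)+\sigma_\nu(\lambda)\le\gamma(\beta)+\alpha-\gamma(\alpha)\le\beta. \qquad∎$$

The last display is the estimate of [1]. Unlike Theorem 1, this proposition takes the decrease of the value function as a hypothesis.

## IV. Testing and evaluation

In this section, we show that the printed theorem can fail because of the load, the horizon or the voltage constraints. The scalar examples are instances of Section II and are all controllable in one step.

### A. Forecasting a load

The stage cost of [1] is the sum of two positive definite functions. One depends on the state and input, which include the renewable powers $S_h$ and the battery power $S_b$. The other depends on the traded power $y=\sum_hS_h+S_b-S_l$, where $S_l$ is the load. Zero cost thus forces $S_l=0$. By compactness, every $d^*\in\mathbb D$ with a nonzero load satisfies

$$\mu:=\min_{\mathbb Z\times\mathbb U}\ell(\cdot,\cdot,d^*)>0.$$

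**Proposition 2.** *Suppose such a $d^*$ exists and the node has an admissible idle transition $(z^\circ,0,d^\circ,z^\circ)$ of zero cost. Then, for every $\lambda>0$ and $0<\beta<N\mu$, the set $\Omega_\beta$ is not positively invariant.*

*Proof.* Start at $z^\circ$ with the constant forecast $d^\circ$, where $\nu=0$. At time $t\in\mathbb N_{0:n}$, issue the constant forecast $d^\circ+(t/n)(d^*-d^\circ)$, whose value lies in $\mathbb D$ by convexity. A constant forecast equals its tail, so (1) holds for $n$ large. Either feasibility is lost along the way, or $\nu\ge N\mu>\beta$ at time $n$. ∎

Whenever $\gamma(\alpha)<\alpha$, condition (2) admits some $\lambda>0$. Taking $\alpha=\beta<N\mu$ therefore refutes [1, Theorem 5].

For a concrete case, consider the storage node

$$x^+=x+u,\qquad \ell=x^2+u^2+(u+d)^2,\qquad |x|\le1,\quad |u|\le2,\quad |d|\le\varepsilon,$$

with $0<\varepsilon\le1$. Proposition 2 applies with $\mu=\varepsilon^2/2$.

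Theorem 1 applies to the same node at higher levels. Steering to the unperturbed successor gives Assumption 1 with $\omega=0$ and $\sigma(r)=12r$, since the three terms of $\ell$ change by at most $2r$, $4r$ and $6r$. The inputs $(-x,0,\dots,0)$ cost at most $4x^2+a$, where $a=(N+1)\varepsilon^2$. We may thus take $\theta(s)=a+4s$ and $M=4+a\ge\sup_\Gamma\nu$.

For $N=144$, $m=143$, $\varepsilon=10^{-2}$ and $\lambda=10^{-5}$, the left-hand side of (5) is below $0.74$. Hence $\Omega_\beta$ is invariant for every $\beta\ge0.74$, and is not invariant for $0<\beta<0.0072$. Since $\nu\ge x^2$, the invariant sets with $\beta<1$ are proper subsets of $\Gamma$.

### B. Horizon length

Invariance can fail with no load and no revision. Given any $N\ge2$, let $\mathbb D=\{0\}$ and

$$x^+=2x+u,\qquad \ell=x^2+4^{N+1}u^2,\qquad |x|\le1,\quad |u|\le3.$$

The inputs $(-2x,0,\dots,0)$ show that $x^2\le\nu\le(1+4^{N+2})x^2$. Assumptions 1 and 2 hold with $\omega=0$ and linear $\sigma$ and $\theta$.

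If $|x|\le2^{-N}$, the zero input is admissible and costs at most $4^Nx^2$. The first optimal input therefore satisfies $|u_0|\le|x|/2$, and so $|x^+|\ge\frac32|x|$. For $0<\beta\le4^{-N}$, the set $\Omega_\beta$ lies in this region and contains nonzero states, each of which eventually leaves it. Feasibility thus does not imply the decrease in (3), and condition (4) cannot be omitted from Theorem 1.

### C. Voltage constraints

Even (3) and one-step controllability together do not suffice. Let $N=2$, $\mathbb Z=[-2,2]$, $\mathbb U=[-4,4]$, $\mathbb D=[-1,1]$, and

$$v^+=v+u,\qquad \ell=v^2+u^2,\qquad \mathbb Z(d)=[d-1,d+1].$$

Here $d$ is a neighbouring voltage, and the constraint limits the line current.

The optimal successor $w$ is the projection of $v/2$ onto $\mathbb Z(d(1))$. On the compact set $\Gamma$,

$$\nu(v,\mathbf d)=\tfrac32v^2+2\left(w-\tfrac v2\right)^2,$$

which is continuous. Since $0\in\mathbb Z(d(1))$, the point $w$ lies between $0$ and $v/2$. Consequently $\frac32v^2\le\nu\le2v^2$ on $\Gamma$, and

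$$\nu(w,T\mathbf d)\le2w^2\le\tfrac12v^2\le\nu(v,\mathbf d)-v^2\le\tfrac12\nu(v,\mathbf d).$$

All the Lyapunov and continuity estimates used in [1] therefore hold, with $\gamma=\mathrm{id}/2$.

Now take $v=2$ and $\mathbf d=(1,0)$, so that $\nu=6$, $v^+=1$ and $T\mathbf d=(0,0)$. For any $0<\varepsilon\le\min\{\lambda,1\}$, the revision $\mathbf d^+=(-\varepsilon,0)$ gives $v^+\notin\mathbb Z(d^+(0))$, and the OCP becomes infeasible. No $\Omega_\beta$ with $\beta\ge6$ is invariant, however small $\lambda>0$ is. This also refutes the recursive feasibility claim [1, Corollary 1]. A finite $\delta$ in Theorem 1 rules out this behaviour.

## V. Conclusions and future work

The invariance theorem of [1] does not hold under its printed hypotheses. Under one-step regularity, cost controllability and condition (4), its conclusion follows by tracking the previous plan to a cheap stage and replanning from there. The same candidate certifies feasibility and bounds the cost.

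Condition (4) is sufficient but may be conservative. Sharper constants, and the computation of $\omega$, $\sigma$ and $\theta$ for full converter and power flow models, are left for future work.

## References

[1] P. R. Baldivieso Monasterios, N. Verba, E. A. Morris, T. Morstyn, G. C. Konstantopoulos, E. Gaura and S. McArthur, "Incorporating forecasting and peer-to-peer negotiation frameworks into a distributed model predictive control approach for meshed electric networks," arXiv:2105.14547, 2021.

[2] P. R. Baldivieso Monasterios and P. A. Trodden, "Model predictive control of linear systems with preview information: feasibility, stability and inherent robustness," *IEEE Trans. Autom. Control*, vol. 64, no. 9, pp. 3831–3838, 2019.

[3] G. Grimm, M. J. Messina, S. E. Tuna and A. R. Teel, "Model predictive control: for want of a local control Lyapunov function, all is not lost," *IEEE Trans. Autom. Control*, vol. 50, no. 5, pp. 546–558, 2005.

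[4] A. Boccia, L. Grüne and K. Worthmann, "Stability and feasibility of state constrained MPC without stabilizing terminal constraints," *Syst. Control Lett.*, vol. 72, pp. 14–21, 2014.

[5] M. Perez, I. Sanchez, F. Fele and D. Limon, "On the recursive feasibility and stability of MPC without terminal constraints," arXiv:2611.23017, 2026.

[6] G. Pannocchia, J. B. Rawlings and S. J. Wright, "Conditions under which suboptimal nonlinear MPC is inherently robust," *Syst. Control Lett.*, vol. 60, no. 9, pp. 747–755, 2011.

[7] D. A. Allan, C. N. Bates, M. J. Risbeck and J. B. Rawlings, "On the inherent robustness of optimal and suboptimal nonlinear MPC," *Syst. Control Lett.*, vol. 106, pp. 68–78, 2017.

[8] R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić and M. Granzotto, "Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality," arXiv:2604.08521, 2026.

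[9] G. Grimm, M. J. Messina, S. E. Tuna and A. R. Teel, "Examples when nonlinear model predictive control is nonrobust," *Automatica*, vol. 40, pp. 1729–1738, 2004.
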